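# Individual Sequences versus Stationary Processes: Prediction with Markov Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study randomized prediction of a binary sequence against an arbitrary fixed class of $k$-th order Markov experts, and ask how much harder individual sequences are than random ones. In both settings the optimal regret is $O(\sqrt n)$, and we compare the constants as $n\to\infty$. For stationary processes we identify the optimal constant as the largest Gaussian width of a subclass of experts that are simultaneously Bayes optimal for some Markov chain. For individual sequences we show that the constant is at most $2\cdot 2^{k/4}$ times larger. The exponent $1/4$ is exact. For every large $k$ we construct a class of deterministic experts for which the ratio is at least $2^{k/4}$ divided by a polynomial in $k$. For this class the gap persists against the minimax regret over all Markov chains of any fixed order.

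*Key words and phrases:* universal prediction, Markov experts, absolute loss, stationary processes, Gaussian width.

## 1 Introduction

A binary sequence is revealed one symbol at a time, and a forecaster tries to guess each symbol nearly as well as the best expert in a given class. The sequence may be regarded as arbitrary or as the output of an unknown stationary source. We determine how far apart these two formulations can be when the experts have finite memory.

We write the symbols as $\pm1$. In round $t=1,\dots,n$ the predictor chooses $P_t\in[-1,1]$ as a function of the past, observes $y_t$, and loses $|P_t-y_t|=1-P_ty_t$. This is twice the error probability of a random guess with mean $P_t$.

The *context* at time $t$ is $u_t=(y_{t-k},\dots,y_{t-1})\in\mathcal U=\{-1,1\}^k$, and the initial context is given to the predictor. A *$k$-th order Markov expert* is a function $f:\mathcal U\to[-1,1]$, whose prediction is $f(u_t)$. It is *deterministic* if its values are $\pm1$. Throughout, $\mathcal F$ is a nonempty class of such experts, closed without loss of generality. The regret is

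$$R_n(P,y)=\max_{f\in\mathcal F}\sum_{t=1}^n f(u_t)y_t-\sum_{t=1}^nP_ty_t .$$

We compare three quantities:

$$V_n(\mathcal F)=\min_P\max_y R_n(P,y),\qquad M_n^K(\mathcal F)=\inf_P\sup_{Y\ \text{Markov of order }K}\mathbf E R_n(P,Y),$$

$$S(\mathcal F)=\inf_{(P^{(n)})}\ \sup_{Y\ \text{stationary}}\ \limsup_{n\to\infty}\frac{\mathbf E R_n(P^{(n)},Y)}{\sqrt n}.$$

In $M_n^K$ the transition probabilities and the initial state are arbitrary and may depend on $n$. In $S$ the predictor may depend on the horizon but not on the source.

The classical results suggest that the two formulations are about equally hard. Cover [6] found that fair coin tosses are least favorable for the two constant experts. The same holds for all experts that ignore the past [4], and Cesa-Bianchi and Lugosi [5] used this to identify their minimax regret with a Rademacher average. They pointed out that no characterization by an empirical process was available for experts with memory. Nevertheless, they proved that coin tosses give the right order for autoregressive linear experts and for the class of all Markov experts, studied earlier by Feder, Merhav, and Gutman [10].

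Drenska and Kohn [8] and Drenska and Calder [7] obtained continuum limits for finitely many Markov experts whose predictions stay strictly inside $(-1,1)$. These limits average uniformly over the contexts, as coin tosses do. See also [12, 17] for the relation between the two formulations.

A second reason to expect a small gap comes from prediction with side information, where the environment chooses the contexts freely. There the regret is described by sequential complexities [2, 3, 18]. For a deterministic class of VC dimension $d$ on $2^k$ points, Sauer's lemma gives worst-case regret $O(\sqrt{ndk})$, while i.i.d. data force $\Omega(\sqrt{nd})$. The ratio is thus $O(\sqrt k)$. Sequential complexities also give upper bounds for experts with memory [15]. In our game, however, the environment can reach a context only by writing symbols on which the predictor and the experts are scored.

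We show that this makes an exponential difference. We define a Gaussian width $\Gamma(\mathcal F)$ and prove that, for every fixed class of order $k$,

$$S(\mathcal F)=\Gamma(\mathcal F)\le\liminf_{n\to\infty}\frac{M_n^k(\mathcal F)}{\sqrt n}\le\limsup_{n\to\infty}\frac{V_n(\mathcal F)}{\sqrt n}\le 2\cdot2^{k/4}\,\Gamma(\mathcal F).$$

For every sufficiently large $k$ we then exhibit a deterministic class such that, for each fixed $K\ge k$,

$$\lim_{n\to\infty}\frac{M_n^K(\mathcal F)}{\sqrt n}=S(\mathcal F)\le 7k^2,\qquad\text{whereas}\qquad V_n(\mathcal F)\ge k^{-8}\,2^{k/4}\sqrt n\quad\text{for }n\ge2^k .$$

The worst-case loss incurred by replacing individual sequences with stationary sources is therefore $2^{k/4}$, up to a polynomial factor.

Section 2 defines $\Gamma$ and collects three lemmas. Section 3 treats random sequences, and Section 4 proves the upper bound for individual ones. The extremal class is built in Section 5 and analyzed in Sections 6 and 7.

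## 2 Gaussian widths of optimal subclasses

For a probability vector $\mu$ on $\mathcal U\times\{-1,1\}$ put $\mu(u)=\mu(u,1)+\mu(u,-1)$ and $\delta_\mu(u)=\mu(u,1)-\mu(u,-1)$. The excess loss of $f$ over the best of all $k$-th order experts is

$$e_\mu(f)=\sum_u\big(|\delta_\mu(u)|-\delta_\mu(u)f(u)\big)\ge0 .$$

It is affine in $f$ and 2-Lipschitz in $\mu$, with distances measured in $\ell_1$. Let $e(\mu)=\min_{f\in\mathcal F}e_\mu(f)$ and $\mathcal F_\mu=\{f\in\mathcal F:e_\mu(f)=0\}$.

Let $\Pi$ be the set of $\mu$ whose first $k$ and last $k$ coordinates have the same law. Each $\mu\in\Pi$ defines a stationary Markov chain with transition probabilities $\mu(u,y)/\mu(u)$. The empirical distribution of $(u_t,y_t)$ over any $L$ consecutive rounds is within $2k/L$ of $\Pi$, as one sees by reading the $L$ symbols cyclically.

With independent standard normal variables $g_u$, define

$$w(\mathcal G,\mu)=\mathbf E\sup_{f\in\mathcal G}\sum_u\sqrt{\mu(u)}\,g_uf(u),\qquad \Gamma(\mathcal F)=\sup_{\mu\in\Pi}w(\mathcal F_\mu,\mu),$$

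where $w(\emptyset,\mu)=0$. By the majorizing measure theorem [20], $\Gamma=\Gamma(\mathcal F)$ is determined up to universal constants by the $L_2(\mu)$ geometry of the sets $\mathcal F_\mu$. We write $w(\mathcal G,\mu+\gamma)$ when the weights are $\mu(u)+\gamma$.

**Lemma 1** *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. If $\mu$ is within $\gamma$ of $\Pi$ and $\mathcal G=\{f\in\mathcal F:e_\mu(f)\le\gamma\}$, then $w(\mathcal G,\mu+\gamma)\le\Gamma+\varepsilon$. Moreover, for all $f,f'\in\mathcal F$,*

$$\sum_u\mu(u)\big(f(u)-f'(u)\big)^2\le8(\Gamma+\varepsilon)^2+\frac4\gamma\big(e_\mu(f)+e_\mu(f')\big).\tag{1}$$

**Proof.** If the first claim fails, there are counterexamples $(\gamma_j,\mu_j,\mathcal G_j)$ with $\gamma_j\to0$ and $\mu_j\to\mu\in\Pi$. Every limit point of experts $f_j\in\mathcal G_j$ belongs to $\mathcal F_\mu$. The reverse Fatou lemma gives $\limsup_j w(\mathcal G_j,\mu_j+\gamma_j)\le w(\mathcal F_\mu,\mu)\le\Gamma$, a contradiction.

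If $f,f'\in\mathcal G$, the left side of (1) is at most $2\pi\,w(\{f,f'\},\mu+\gamma)^2\le8(\Gamma+\varepsilon)^2$. Otherwise the last term of (1) exceeds 4, and the left side does not. □

The next lemma uses the minimax algorithm for static experts [4, 5]. We write $Z_t(u)=\sum_{s\le t}y_sI_{\{u_s=u\}}$, and $\mathbf e_u$ for the coordinate vectors.

**Lemma 2** *Let $\mathcal G$ be a nonempty class, and let $\xi_u$, $u\in\mathcal U$, be independent sums of $n_u$ Rademacher variables. Some predictor has regret at most $\mathbf E\sup_{f\in\mathcal G}\langle f,\xi\rangle$ against $\mathcal G$ on every sequence in which each $u$ occurs at most $n_u$ times.*

**Proof.** Let $\Psi(x,r)=\mathbf E\sup_{f\in\mathcal G}\langle f,x+\xi(r)\rangle$, where $\xi_u(r)$ is a sum of $r_u$ signs. Start with $r=(n_u)$. In context $u$, decrease $r_u$ by one and predict

$$P_t=\tfrac12\big(\Psi(Z_{t-1}+\mathbf e_u,r)-\Psi(Z_{t-1}-\mathbf e_u,r)\big)\in[-1,1].$$

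Then $\Psi(Z_t,r)$ changes by exactly $P_ty_t$ in round $t$. By Jensen's inequality its final value is at least $\sup_{f\in\mathcal G}\langle f,Z_n\rangle$. □

Taking all Markov experts for $\mathcal G$ and $n_u=L$ gives what we call the *safe* predictor. On $L$ rounds with empirical distribution $\mu$, its regret against $\mathcal F$ is at most

$$2^k\sqrt L-L\,e(\mu).\tag{2}$$

The last lemma is the asymmetric aggregation rule of [9, 19].

**Lemma 3** *Let $0<\varepsilon<1$ and $n\ge16$. Two predictors $A$ and $B$ can be combined so that, over at most $n$ rounds, the loss exceeds that of $A$ by at most $\varepsilon\sqrt n$ and that of $B$ by at most $(5+\ln(1/\varepsilon))\sqrt n$.*

**Proof.** Put $r_t=(B_t-A_t)y_t$, $W_0=\varepsilon$, and $W_t=W_{t-1}(1+r_t/\sqrt n)$. Predict $P_t=(A_t+W_{t-1}B_t)/(1+W_{t-1})$. Then $(1+W_t)/(1+W_{t-1})=1+(P_t-A_t)y_t/\sqrt n$. If $W$ is the final weight, it follows that

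$$\frac1{\sqrt n}\sum_t(P_t-A_t)y_t\ge\max(0,\ln W)-\varepsilon .$$

Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we also have $\ln W\ge\ln\varepsilon+\sum_tr_t/\sqrt n-4$. □

## 3 Prediction of stationary processes

**Theorem 4** *For every class $\mathcal F$ of $k$-th order Markov experts,*

$$S(\mathcal F)=\Gamma(\mathcal F)\le\liminf_{n\to\infty} M_n^k(\mathcal F)/\sqrt n .$$

**Proof.** We begin with the lower bounds. Take $\mu\in\Pi$ with $\mathcal F_\mu\ne\emptyset$. Mixing $\mu$ with a small multiple of the uniform law leaves $\mathcal F_\mu$ unchanged and alters its width arbitrarily little. So we may assume that the associated chain $Y$ is irreducible.

Any $f_0\in\mathcal F_\mu$ is a Bayes predictor for $Y$. Hence every predictor satisfies

$$\mathbf ER_n\ge\mathbf E\sup_{f\in\mathcal F_\mu}\langle f-f_0,Z_n\rangle .$$

Only contexts with $\delta_\mu(u)=0$ contribute. For these, the $Z_n(u)$ are martingales with bounded increments, zero covariations, and quadratic variations $n\mu(u)+o(n)$ almost surely. The martingale central limit theorem [14] and boundedness in $L_2$ show that the right side is $(w(\mathcal F_\mu,\mu)+o(1))\sqrt n$. This proves both lower bounds.

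For the upper bound, fix $\varepsilon\in(0,1)$ and take $\gamma$ from Lemma 1. Split the rounds into a first part of length $n_0=\lfloor\varepsilon^24^{-k}n\rfloor$ and a second of length $n_1=n-n_0$. Denote their empirical distributions by $\hat\mu$ and $\hat\nu$.

On the first part use the safe predictor. On the second, combine two predictors by Lemma 3. Predictor $B$ is the safe one. Predictor $A$ is that of Lemma 2, with

$$\mathcal G=\{f\in\mathcal F:e_{\hat\mu}(f)\le\gamma\},\qquad n_u=\lfloor n(\hat\mu(u)+\gamma)\rfloor .$$

It predicts 0 if $\mathcal G$ is empty or a count has been exceeded. The total regret is at most the sum of the regrets on the two parts. By (2), on every sequence,

$$R_n\le C_{k,\varepsilon}\sqrt n-n_0e(\hat\mu)-n_1e(\hat\nu).\tag{3}$$

We claim that, uniformly over sequences,

$$R_n\le(\Gamma+3\varepsilon+o(1))\sqrt n\qquad\text{whenever }\|\hat\mu-\hat\nu\|_1\le\gamma/4 .\tag{4}$$

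If the best expert on the second part lies outside $\mathcal G$, then $e(\hat\nu)\ge\gamma/2$, and the bound (3) is negative for large $n$. Otherwise, since no count is exceeded, the regret of $A$ is at most $\mathbf E\sup_{\mathcal G}\langle f,\xi\rangle$. By the central limit theorem, each $\xi_u$ can be coupled with $\sqrt{n(\hat\mu(u)+\gamma)}\,g_u$ at $L_1$ distance $o(\sqrt n)$. Lemma 1 therefore bounds the regret of $A$ by $(\Gamma+\varepsilon+o(1))\sqrt n$. The first part and the aggregation add $\varepsilon\sqrt n$ each, which proves (4).

For a stationary process, $\hat\mu-\hat\nu\to0$ almost surely by the ergodic theorem. Thus (3) and (4) give $S(\mathcal F)\le\Gamma+3\varepsilon$. □

**Remark.** A class of order $k$ is also a class of any order $K>k$. The lower bound above holds however much of the past is shown to the predictor, and waiting for a longer initial context costs $O(K)$. Theorem 4 therefore implies that $\Gamma(\mathcal F)$ does not depend on the order at which the class is viewed.

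For some classes the upper bound is uniform over Markov chains. To *follow* a deterministic expert from a context means to append its predictions one after another. A deterministic class is *synchronizing* if there is a context $u^*$ that is reached by following any of its experts from any context.

**Theorem 5** *If $\mathcal F$ is a synchronizing class of order $k$, then $M_n^k(\mathcal F)/\sqrt n\to\Gamma(\mathcal F)$.*

**Proof.** First observe that a transition matrix $Q$ has at most one stationary law $\mu\in\Pi$ with $e(\mu)=0$. Indeed, if $f\in\mathcal F_\mu$, then $Q(f(u)\mid u)\ge1/2$ whenever $\mu(u)>0$. So every recurrent class charged by $\mu$ contains $u^*$.

Now run the predictor above against any sequence of chains $Q_n$, with arbitrary initial contexts. Every subsequence has a further subsequence along which $Q_n\to Q$ and $(\hat\mu,\hat\nu)$ converges in law to some $(\mu,\nu)$. The quantities $\hat\mu(u,y)-Q_n(y\mid u)\hat\mu(u)$ are averages of bounded martingale differences, so they tend to zero in $L_2$. The same holds for $\hat\nu$. Hence $\mu$ and $\nu$ are almost surely stationary laws of $Q$.

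Consequently, almost surely, $e(\mu)>0$, $e(\nu)>0$, or $\mu=\nu$. Consider the open condition

$$e(\hat\mu)>\eta\quad\text{or}\quad e(\hat\nu)>\eta\quad\text{or}\quad\|\hat\mu-\hat\nu\|_1<\gamma/4 .$$

The lower limit of its probability tends to 1 as $\eta\to0$. Inequalities (3) and (4) now give $\limsup\mathbf ER_n/\sqrt n\le\Gamma+3\varepsilon$. □

## 4 An upper bound for individual sequences

The proof uses the potential of Hannan's perturbed leader [16], in the Gaussian form of [1]. A fourth root of the number of contexts also appears in the perturbed-leader bounds of [13]. The additional point here is that experts can disagree by much more than $\Gamma$ only while they incur excess loss.

**Theorem 6** *For every fixed class $\mathcal F$ of $k$-th order Markov experts,*

$$\limsup_{n\to\infty}\frac{V_n(\mathcal F)}{\sqrt n}\le2\cdot2^{k/4}\,\Gamma(\mathcal F).$$

**Proof.** By the minimax theorem it suffices to bound

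$$\mathbf E\Big[\max_{f\in\mathcal F}\langle f,Z_n\rangle-\sum_{t=1}^n|m_t|\Big]\tag{5}$$

uniformly over all random sequences $Y$, where $m_t$ is the conditional mean of $Y_t$ given the past. Put

$$\sigma=2^{-k/4}\sqrt n,\qquad \Phi(x)=\mathbf E_g\max_{f\in\mathcal F}\langle f,x+\sigma g\rangle .$$

Then $\Phi(x)\ge\max_f\langle f,x\rangle$. Since $\mathcal F_\mu=\mathcal F$ for uniform $\mu$, we also have $\Phi(0)\le\sigma2^{k/2}\Gamma$.

Let $\tilde f_x$ be the almost surely unique maximizer in the definition of $\Phi(x)$. Differentiating the Gaussian convolution gives

$$\partial_u\Phi(x)=\mathbf E\tilde f_x(u),\qquad\partial_u^2\Phi(x)=\frac1\sigma\mathbf E[\tilde f_x(u)g_u]\le\frac1\sigma\sqrt{\operatorname{Var}\tilde f_x(u)} .$$

In the same way, all second derivatives are bounded by $1/\sigma$ and all third derivatives by $2/\sigma^2$.

Fix $\varepsilon>0$, take $\gamma$ from Lemma 1, and fix an integer $L\ge2k/\gamma$. Constants in $O(\cdot)$ may depend on these. Let $\beta=1/(2\sigma\gamma\varepsilon)$, which is at most 1 for large $n$. Since $|m_t|-m_t\partial_{u_t}\Phi\ge0$, Taylor's formula yields

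$$\mathbf E[\Phi(Z_t)-\Phi(Z_{t-1})\mid\text{past}]-|m_t|\le-\beta\big(|m_t|-m_t\partial_{u_t}\Phi(Z_{t-1})\big)+\tfrac12\partial_{u_t}^2\Phi(Z_{t-1})+O(\sigma^{-2}).\tag{6}$$

Consider a block of $L$ rounds and condition on its past. Let $x$ be the value of $Z$ at its start, and put $\bar f=\mathbf E\tilde f_x$. Let $\mu$ be the conditional mean of the block's empirical distribution. It is within $\gamma$ of $\Pi$, because $\Pi$ is convex.

Thanks to the factor $\beta$, replacing $Z_{t-1}$ by $x$ on the right of (6) costs only $O(\sigma^{-2})$. Also $L\delta_\mu(u)=\sum_t\mathbf E[m_tI_{\{u_t=u\}}]$, so

$$\sum_t\mathbf E\big[|m_t|-m_t\bar f(u_t)\big]\ge L\,e_\mu(\bar f).$$

Apply (1) to two independent copies of $\tilde f_x$ and take expectations. With the Cauchy–Schwarz inequality this gives

$$\sum_u\mu(u)\sqrt{\operatorname{Var}\tilde f_x(u)}\le\sqrt{4(\Gamma+\varepsilon)^2+\tfrac4\gamma e_\mu(\bar f)}\le2(\Gamma+\varepsilon)+\frac{e_\mu(\bar f)}{\gamma\varepsilon}.$$

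When (6) is summed over the block, the two terms containing $e_\mu(\bar f)$ cancel, leaving at most $L(\Gamma+\varepsilon)/\sigma+O(\sigma^{-2})$. Summing over blocks bounds (5) by

$$\sigma2^{k/2}\Gamma+\frac{n(\Gamma+\varepsilon)}\sigma+O(1)=2^{k/4}(2\Gamma+\varepsilon)\sqrt n+O(1).\qquad\square$$

## 5 A class of deterministic experts

The rest of the paper shows that the exponent in Theorem 6 cannot be lowered.

**Theorem 7** *For every sufficiently large $k$ there is a class $\mathcal F$ of deterministic $k$-th order Markov experts such that*

*(a) $\Gamma(\mathcal F)\le7k^2$;*

*(b) $M_n^K(\mathcal F)/\sqrt n\to\Gamma(\mathcal F)$ for every fixed $K\ge k$;*

*(c) $V_n(\mathcal F)\ge k^{-8}2^{k/4}\sqrt n$ for all $n\ge2^k$.*

The experts will be indexed by strings $z$ of $D\approx2^{k/2}$ bits. To test $z_i$ frequently, a sequence must keep reciting earlier bits of $z$, which rules out the experts that disagree with them. An individual sequence can settle the bits one after another and gain from each. A stationary source must commit itself in advance.

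We first describe a machine and then encode its runs as binary sequences.

**The machine.** Let $\ell\ge3$ and $D=2^\ell$. A configuration consists of a control state and a register $j\in\{0,\dots,D-1\}$, whose binary digits are $j_0,\dots,j_{\ell-1}$, least significant first. In each step the machine reads an input $c\in\{0,1\}$ and acts as follows.

- $\mathrm{TEST}$: go to $\mathrm{SCAN}_0$.
- $\mathrm{SCAN}_a$, $0\le a\le\ell$: if $c=1$, go to $\mathrm{STEER}_{a,1}$. If $c=0$, halt when $a=\ell$; go to $\mathrm{SCAN}_{a+1}$ when $j_a=0$; and otherwise clear $j_a$ and go to $\mathrm{FILL}_a$.
- $\mathrm{FILL}_a$, $1\le a<\ell$: set $j_{a-1}=1$ and go to $\mathrm{FILL}_{a-1}$.
- $\mathrm{GATE}$: go to $\mathrm{CHECK}_c$.
- $\mathrm{CHECK}_{c'}$, $c'\in\{0,1\}$: go to $\mathrm{SCAN}_0$ if $c=c'$, and halt otherwise.
- $\mathrm{STEER}_{a,r}$, $1\le a\le\ell$, $1\le r\le2\ell+2$: if $c=1$, flip $j_{a-1}$. If $c=1$ or $r=2\ell+2$, go to $\mathrm{STEER}_{a-1,1}$. Otherwise go to $\mathrm{STEER}_{a,r+1}$.

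Here $\mathrm{FILL}_0$ means GATE and $\mathrm{STEER}_{0,1}$ means TEST. Each step changes at most one digit of the register.

In a run that starts at TEST, the state $\mathrm{SCAN}_a$ occurs only with $j$ divisible by $2^a$. We call this configuration the *exit* of the dyadic interval $[j,j+2^a)$. Taking the exit ($c=1$) leads to TEST with a register in that interval. If all exits with left endpoint $j>0$ are declined, the machine arrives at GATE with register $j-1$.

For $z\in\{0,1\}^D$, the *$z$-input* is $z_j$ at TEST, GATE, and CHECK, and is 0 elsewhere. Under $z$-inputs the machine halts from every configuration, since successive visits to $\mathrm{SCAN}_0$ decrease the register.

**The encoding.** Name the control states by words of $b$ bits, where $\ell^2\le2^b=O(\ell^2)$. Put

$$h=2b+4,\qquad p=h+\ell+3,\qquad\kappa=2p+h+4=2\ell+6b+22 .$$

Choose the largest $\ell$ with $\kappa\le k$. Then, for a universal constant $C$,

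$$D^2\ell^{12}\le2^k\le CD^2\ell^{12}.\tag{7}$$

From now on contexts have length $\kappa$.

The *difference* $d_t$ is 0 if $y_t=y_{t-p}$ and 1 otherwise. A step with control state $q_1\cdots q_b$ and input $c$, which changes the register from $j$ to $j'$, is encoded by a *frame* of $p$ symbols with differences

$$\underbrace{1110\ q_10\ q_20\cdots q_b0}_{\text{header, of length }h}\quad c\,0\quad(j_0\oplus j_0')\cdots(j_{\ell-1}\oplus j'_{\ell-1})\quad0 .$$

The frame of a halting step ends immediately after $c$.

A *transcript* consists of $p$ arbitrary symbols followed by the frames of a run. The run may start in any control state. Its initial register is read from the register positions of the first $p$ symbols, with $-1$ standing for the digit 1. The symbols in the register positions of every complete frame then spell the updated register.

Let $\mathcal L$ be the set of contiguous subwords of transcripts. A context is *valid* if it belongs to $\mathcal L$. A *failure* occurs at time $t$ if $u_t$ is valid but $u_ty_t\notin\mathcal L$. Among the differences of a transcript, 111 occurs only at the start of a frame, and 1111 never occurs.

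**Lemma 8** *The last $2p+h$ symbols of a valid context determine the position in the current frame, the configuration at the start of that frame, and its input if already written. After a failure at time $t$, the contexts $u_{t+1},\dots,u_{t+4}$ are invalid.*

**Proof.** These symbols reveal the last $p+h$ differences. They include an occurrence of 111, which locates the frames. The register is read from the symbols of the previous frame. If the current header is complete, it gives the control state. Otherwise all differences of the previous frame are visible. They determine the previous configuration and input, and hence the current control state.

Thus the last $2p+h$ symbols determine which symbols may follow in a transcript. At a failure, these symbols together with $y_t$ form a word outside $\mathcal L$. This word lies in each of the next four contexts. □

A valid context has two legal continuations at an input position, none after a halting input, and exactly one otherwise. Starting from a valid context, any sequence encodes a run of the machine until its first failure.

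**The experts.** An *orbit* is the set of contexts of a sequence whose differences are all 1. Writing a single difference 0 at time $t$, followed by ones, reverses the symbols at times $t,t+p,t+2p,\dots$. Any orbit can be turned into any other by such moves. Fix a root orbit. In every other orbit, *mark* one context at which this move reduces the number of moves needed to reach the root. This is a form of the cycle joining used for shift registers [11].

For $z\in\{0,1\}^D$, the expert $f_z$ predicts as follows.

1. At a valid context in input position, it predicts the symbol whose difference is the $z$-input.
2. At a valid context with exactly one legal continuation, it predicts that continuation.
3. At a marked context, it predicts difference 0.
4. At every other context, it predicts difference 1.

Let $\mathcal F=\{f_z:z\in\{0,1\}^D\}$.

**Proof of Theorem 7(b).** Follow $f_z$ from any context. If no valid context is met, an orbit is reached within $\kappa$ steps. If one is met, the machine runs on $z$-inputs and halts, so a failure occurs. By Lemma 8 the expert then writes the differences 1111, and it continues with ones until it reaches an orbit.

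From then on every context contains the differences 1111 and is invalid, and the marked moves lead to the root orbit. So $\mathcal F$ is synchronizing at every order $K\ge k$. Apply Theorem 5 and the remark following Theorem 4. □

## 6 The class against stationary processes

We prove Theorem 7(a). Fix $\mu\in\Pi$ with $\mathcal F_\mu\neq\emptyset$, and consider its stationary chain. The definition of $\mathcal F_\mu$ implies:

$(*)$ *At any context of positive probability, a symbol predicted by some member of $\mathcal F_\mu$ has conditional probability at least $1/2$.*

Let $\varphi$ be the probability of a failure at a given time. We first show that $\varphi$ is small, because valid contexts are hard to regain.

**Lemma 9** $\varphi\le128p^3/D$.

**Proof.** The four contexts that follow a failure are invalid. They are unmarked, since they contain a difference 0. By $(*)$, the next four differences are 1111 with probability at least $1/16$. In that case the $p$ contexts following the failure are all invalid. Hence

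$$\frac\varphi{16}\le\mathbf P\{u_0\text{ valid};\ u_1,\dots,u_p\text{ invalid}\}=\mathbf P\{u_0,\dots,u_{p-1}\text{ invalid};\ u_p\text{ valid}\}.$$

The equality holds by stationarity: each side is the probability of $p$ consecutive invalid contexts minus that of $p+1$.

If $u_p$ is valid, then $d_0,\dots,d_{p-1}$ include $\ell$ register positions, and at most two of these carry a 1. So the differences vanish on one of at most $p^3$ fixed sets of $\ell-2$ times. Fix such a set. After its first zero, no context up to time $p-1$ is marked. Each later zero, written at an invalid context, has conditional probability at most $1/2$ by $(*)$. The displayed probability is therefore at most $p^32^{-(\ell-3)}$. □

Let $J$ be the set of indices $i$ such that $z_i$ takes both values among the experts $f_z\in\mathcal F_\mu$. For $i\in J$, let $a(i)$ be the number of dyadic intervals $I\subseteq[0,D)$ with $\min(I\cap J)=i$. These intervals have lengths $1,2,\dots,2^{a(i)-1}$. No interval is counted for two indices, and all dyadic intervals together have length $(\ell+1)D$. Therefore

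$$\sum_{i\in J}2^{a(i)}\le(\ell+2)D.\tag{8}$$

Let $T_i$, $G_i$, and $C_i$ be the sets of valid contexts in input position with register $i$ and control state TEST, GATE, and CHECK, respectively. Put $T=\bigcup_{i\in J}T_i$.

**Lemma 10** *Let $i\in J$. From any context in $T_i$ of positive probability, a failure occurs before the next visit to $T$ with probability at least $2^{-a(i)-1}$.*

**Proof.** Following an expert from a valid context produces a failure in bounded time. By $(*)$, the chain therefore fails eventually, almost surely. Until then it encodes a run starting at TEST with register $i$.

Let $i^-$ be the predecessor of $i$ in $J$, or $-1$ if there is none. We call two kinds of steps *critical*. The first kind is the exit of one of the $a(i)$ intervals that contain $i$ and lie to the right of $i^-$. Its *good* outcome is to decline. The second kind is CHECK with register $i^-$. Its good outcome is to halt. By $(*)$, each good outcome has conditional probability at least $1/2$. For CHECK this uses $i^-\in J$.

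Suppose that all critical steps have good outcomes. The run then meets only exits whose left endpoints lie in $(i^-,i]$. Any exit it takes belongs to an interval contained in $(i^-,i)$. So it does not return to $T$ before failing.

Moreover, while the outcomes are good, no critical exit is met twice. Suppose that the exit of $I\ni i$, with left endpoint $j$, has been declined. The remaining exits at $j$ belong to larger intervals and are critical. A dyadic interval with a smaller left endpoint either contains $I$ or lies entirely to the left of $j$. Hence no noncritical exit can lead back to the exit of $I$.

Thus at most $a(i)+1$ good outcomes are needed. □

**Proof of Theorem 7(a).** Charge each failure to the most recent visit to $T$. By stationarity,

$$\sum_{r\ge0}\mathbf P\{u_0\in T;\ u_1,\dots,u_r\notin T;\ \text{failure at time }r\}\le\varphi .$$

Lemma 10 therefore gives $\sum_{i\in J}\mu(T_i)2^{-a(i)}\le2\varphi$.

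From $G_i$ or $C_i$ with $i\in J$, a failure occurs before the next visit to a context of the same kind with probability at least $1/2$, because the check halts with probability $1/2$. The same charging argument gives $\sum_{i\in J}\mu(G_i)\le2\varphi$ and $\sum_{i\in J}\mu(C_i)\le2\varphi$. With $X_i=T_i\cup G_i\cup C_i$, we obtain

$$\sum_{i\in J}\mu(X_i)2^{-a(i)}\le6\varphi .$$

On $X_i$ we have $f_z(u)=\pm(1-2z_i)$, with a sign depending only on $u$. Outside the sets $X_i$ all experts agree. By the Cauchy–Schwarz inequality, (8), and Lemma 9,

$$w(\mathcal F_\mu,\mu)\le\sum_{i\in J}\sqrt{\mu(X_i)}\le\sqrt{6\varphi(\ell+2)D}\le28p^2\le7k^2 .\qquad\square$$

## 7 The class against individual sequences

It remains to prove Theorem 7(c). We generate a nonstationary random sequence in phases $i=0,\dots,D-1$. Phase $i$ determines $z_i$ and uses only $z_0,\dots,z_{i-1}$. Fix an odd integer $N$ and two independent streams of fair coins, called *test coins* and *auxiliary coins*. Each phase starts with a search and alternates between the following two activities.

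**Search.** Write symbols by auxiliary coins until the last $\kappa-p$ differences, all written during this search, are the first $\kappa-p$ differences of a run from $\mathrm{STEER}_{\ell,1}$ with inputs $0,0$. This word does not depend on the register. The context is then valid, whatever its first $p$ symbols are.

**Run.** Write legal continuations, choosing the inputs as follows.

- At $\mathrm{STEER}_{a,r}$, use an auxiliary coin if digit $a-1$ of the register differs from that of $i$, and 0 otherwise.
- At an exit, use an auxiliary coin if its interval contains $i$, and 0 otherwise.
- At FILL use 0. At GATE and CHECK with register $j$ use $z_j$.
- At TEST with register $i$, use a test coin.

If the machine halts, or reaches TEST with a register other than $i$, begin a new search. Thus GATE and CHECK are reached only with $j<i$.

The phase ends after $N$ test coins, and $z_i$ is their majority value. After the last phase, write auxiliary coins forever. Every symbol that is not determined by a coin toss equals the prediction of the resulting expert $f_z$.

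**Lemma 11** *The total duration $\tau$ of the phases satisfies $\mathbf E\tau\le C\ell^9D(N+D)$ for a universal constant $C$.*

**Proof.** All estimates hold conditionally on the past. Since $\kappa-p=\ell+4b+15$, a search has expected length at most $(\kappa-p)2^{\kappa-p}=O(D\ell^9)$.

Steering takes $O(\ell^2)$ machine steps, and each wrong digit has at least $2\ell$ chances to be flipped. So steering misses the register $i$ with probability at most $\ell2^{-2\ell}\le1/(2D)$. The expected time from the start of a search to the next test coin is therefore $O(D\ell^9)$.

After a test coin the machine descends from register $i$. It meets the exits of the intervals containing $i$ in order of increasing length, and takes each with probability $1/2$. The exit of length $2^a$ is taken with probability $2^{-a-1}$, after $O(\ell2^a)$ steps. The machine halts with probability $1/(2D)$, after $O(\ell D)$ steps. Descent and steering together thus take $O(\ell^2)$ expected steps, or $O(\ell^3)$ symbols.

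A new search is needed with probability at most $1/D$. So the expected time between successive test coins of a phase is $O(\ell^9)$. Summing over the $D$ phases completes the proof. □

**Proof of Theorem 7(c).** Let $n\ge2^k$. By (7) and Lemma 11, for large $k$ we can choose an odd $N\ge c_1n/(D\ell^9)$ with $\mathbf E\tau\le n/100$. Here and below $c_1,c_2,c_3$ are positive universal constants. Then $\mathbf P\{\tau>n\}\le1/100$.

In rounds without a coin toss, $f_z$ is correct and no predictor does better. In rounds with a coin toss, $P_tY_t$ has conditional mean zero. Hence every predictor satisfies

$$\mathbf ER_n\ge\mathbf E\sum_{t\le n:\ \text{coin toss at }t}f_z(u_t)Y_t .$$

The string $z$ is a function of the test coins alone. Each auxiliary coin is independent of these and of the past, so the auxiliary coins contribute zero to this expectation.

Write the test coins of phase $i$ as signs, with partial sums $B_1,\dots,B_N$. They contribute $|B_N|$ if $\tau\le n$, and at least $-\max_r|B_r|$ in any case. Khinchine's inequality gives $\mathbf E|B_N|\ge\sqrt{N/2}$, and Doob's inequality gives $\mathbf E\max_rB_r^2\le4N$. By the Cauchy–Schwarz inequality, their expected contribution is at least

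$$\mathbf E|B_N|-\mathbf E\Big[\big(|B_N|+\max_r|B_r|\big)I_{\{\tau>n\}}\Big]\ge\sqrt{N/2}-\frac{3\sqrt N}{10}\ge0.4\sqrt N .$$

Summing over the phases and using (7),

$$V_n(\mathcal F)\ge0.4\,D\sqrt N\ge c_2\sqrt{\frac{nD}{\ell^9}}\ge c_3\,k^{-15/2}\,2^{k/4}\sqrt n .$$

For large $k$ this is at least $k^{-8}2^{k/4}\sqrt n$. □

## 8 Conclusion and remarks

For a fixed class of Markov experts, empirical process theory gives the exact asymptotic regret on stationary processes. It determines the regret on individual sequences to within a factor of order $2^{k/4}$, and no choice of stationary source improves the exponent. In particular, the tightness of coin-tossing lower bounds for the two Markov classes of [5] does not extend to general classes, even when the coin is replaced by the worst Markov chain of any fixed order.

The construction also explains the exponent. Half of the context stores the index of the bit being tested, which leaves room for about $2^{k/2}$ bits. The other half imposes a delay of about $2^{k/2}$ rounds after a failure. Testing the bits in turn multiplies the regret by the square root of their number.

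Three questions are not settled here. The upper and lower bounds on the worst ratio differ by a polynomial in $k$. Theorems 4, 5, and 6 are asymptotic, and we make no claim that they hold uniformly over classes depending on $n$. Finally, we have not found a geometric formula for $V_n(\mathcal F)$ itself. Theorem 7 shows that such a formula must account for sequences whose block frequencies change over time.

## References

[1] J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. In *Conference on Learning Theory*, 2014.

[2] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *Conference on Learning Theory*, 2009.

[3] A. Block, Y. Dagan, and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. In *Conference on Learning Theory*, 2021. arXiv:2102.01729.

[4] N. Cesa-Bianchi, Y. Freund, D. Haussler, D.P. Helmbold, R.E. Schapire, and M.K. Warmuth. How to use expert advice. *Journal of the ACM*, 44:427–485, 1997.

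[5] N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Annals of Statistics*, 27:1865–1895, 1999.

[6] T.M. Cover. Behavior of sequential predictors of binary sequences. In *Fourth Prague Conference on Information Theory, Statistical Decision Functions, Random Processes*, pages 263–272, 1965.

[7] N. Drenska and J. Calder. Online prediction with history-dependent experts: the general case. *Communications on Pure and Applied Mathematics*, 76, 2023.

[8] N. Drenska and R.V. Kohn. A PDE approach to the prediction of a binary sequence with advice from two history-dependent experts. *Communications on Pure and Applied Mathematics*, 76, 2023.

[9] E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 72:21–37, 2008.

[10] M. Feder, N. Merhav, and M. Gutman. Universal prediction of individual sequences. *IEEE Transactions on Information Theory*, 38:1258–1270, 1992.

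[11] H. Fredricksen. A survey of full length nonlinear shift register cycle algorithms. *SIAM Review*, 24:195–221, 1982.

[12] L. Györfi, G. Lugosi, and G. Morvai. A simple randomized algorithm for sequential prediction of ergodic time series. *IEEE Transactions on Information Theory*, 45, 1999. arXiv:0805.3091.

[13] N. Haghtalab, Y. Han, A. Shetty, and K. Yang. Oracle-efficient online learning for smoothed adversaries. In *Advances in Neural Information Processing Systems*, 2022.

[14] P. Hall and C.C. Heyde. *Martingale Limit Theory and its Application.* Academic Press, 1980.

[15] W. Han, A. Rakhlin, and K. Sridharan. Competing with strategies. In *Conference on Learning Theory*, 2013.

[16] J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, 3:97–139, 1957.

[17] N. Merhav and M. Feder. Universal prediction. *IEEE Transactions on Information Theory*, 44:2124–2147, 1998.

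[18] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *Journal of Machine Learning Research*, 16:155–186, 2015.

[19] A. Sani, G. Neu, and A. Lazaric. Exploiting easy data in online optimization. In *Advances in Neural Information Processing Systems*, 2014.

[20] M. Talagrand. Regularity of Gaussian processes. *Acta Mathematica*, 159:99–149, 1987.
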